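# Approximating credal sets by pairwise comparisons on a refined space

Claude

*Autonomous unpublished manuscript*

**Keywords:** Imprecise probability, Pairwise desirability, Probability intervals, Distortion models, Belief functions, Lower bounds

## Abstract

This paper studies how well bounds on probability ratios can reproduce other imprecise probability models on $n$ outcomes, when the comparisons are made on a refinement of the space. The error $\varepsilon\le 1/2$ is measured on the upper previsions of gambles with values in $[0,1]$. Probability intervals can always be approximated with $(\varepsilon n)^{O(1/\varepsilon)}$ refined outcomes, and some of them need $(\varepsilon n)^{\Omega(1/\varepsilon)}$, provided that $\varepsilon n$ exceeds an absolute constant. For concave distortions and $f$-divergence balls around a positive probability, and for all permutation invariant credal sets, $n^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$ refined outcomes are enough. In contrast, for each fixed $\varepsilon<1/2$ there are belief functions that need $2^{\Omega(n)}$. This threshold is sharp, since $n^2$ refined outcomes are enough for any credal set when $\varepsilon=1/2$.

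## 1. Introduction

Imprecise probability [1] includes several models that give up generality in exchange for simple computations, such as probability intervals [2], distortion models [3] and belief functions [4]. Moral [5] has developed another one, pairwise desirability. Its assessments are gambles $I_x-cI_y$, which bound probability ratios, and its natural extension reduces to a generalized flow problem. He leaves for future work its relationship with intervals, order-2 capacities and belief functions, as well as the combination of conditional and unconditional information.

On a fixed space, pairwise models form a small family. The situation changes if we may split the outcomes, compare the pieces, and marginalize. Every credal set with finitely many extreme points can be obtained in this way, using an auxiliary variable that selects an extreme point as in [6]. So the scope of the pairwise model is a question of size. Listing extreme points can take exponential size even for a rough approximation of simple intervals. This paper studies the least number $N_\varepsilon(\mathcal C)$ of pieces that reproduces, with error $\varepsilon$, the upper previsions of all $[0,1]$-valued gambles under a credal set $\mathcal C$ on $n$ outcomes.

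We first show that pairwise comparisons can do exponentially better than such a list. For fixed $\varepsilon$, polynomial size is enough for probability intervals, for concave distortions and $f$-divergence balls around a positive probability, and for permutation invariant credal sets. We then prove a lower bound on the exponent. When $\varepsilon\le1/2$ and $\varepsilon n\ge3000$, the worst case for intervals is $(\varepsilon n)^{\Theta(1/\varepsilon)}$. For the other models taken together, and large $n$, the worst-case exponent is determined within a factor $O(\log^2(1/\varepsilon))$.

Belief functions behave differently. For the one with $k$ disjoint focal sets of size $b$ and equal masses, which has $V=b^k$ extreme points, we obtain $N_\varepsilon=V^{1-2\varepsilon+o(1)}$ for fixed $\varepsilon<1/2$ and $k,b\to\infty$. The same proof gives an exponential bound for a combination of equiprobability with conditional discounted equiprobability. All these lower bounds concern representations as marginals, and not the running time of arbitrary algorithms.

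The closest work in imprecise probability approximates a model by a simpler one on the same space [7,8]. Pairwise refinements are also a restricted kind of extended formulation. Exponential lower bounds for a different, exact kind, the projections of uncapacitated flow polytopes, are given in [9]. We know of no published bounds for the present approximation problem beyond the list of extreme points. Our proofs borrow four ideas: the lattice structure of ratio constraints [10], Kusuoka's representation of risk measures [11], the binary tree used for private counting [12,13], and the shifting technique of extremal set theory [14].

Section 2 fixes the notation. Section 3 gives the constructions of polynomial size, and Section 4 the lower bound on their exponent. Section 5 deals with belief functions and conditional information, and Section 6 concludes.

## 2. Basic concepts and notation

Throughout, $X$ is a set with $n\ge2$ elements and $[k]=\{1,\dots,k\}$. We write $e_j$ for a unit vector, $|m|$ for the sum of the coordinates of an integer vector, and $q(A)=\sum_{x\in A}q(x)$. A credal set $\mathcal C$ is a nonempty closed convex set of probabilities. Its upper prevision is $\overline P_{\mathcal C}(g)=\max_{P\in\mathcal C}P(g)$.

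A pairwise specification $t$ on a finite set $Z$ states for which $c>0$ each gamble $I_z-cI_{z'}$ is desirable [5]. The value $t(z,z')=a^-$ means that this holds for all $c<a$. Let
$$\mathcal K(t)=\{q\in\mathbb R_+^Z: q(z)\ge c\,q(z')\text{ for every assessed gamble } I_z-cI_{z'}\}.$$
The credal set of $t$ consists of the probabilities in this cone.

A *pairwise refinement* of $X$ is a finite set $Z$, with a specification $t$ on $Z$ that avoids sure loss and a mapping $\pi:Z\to X$. Its *size* is $|Z|$. Its *marginal* $\mathcal M$ is the image under $\pi$ of the credal set of $t$. A gamble $g$ on $X$ is evaluated as $g\circ\pi$, so the methods of [5] apply to it.

We say that $\mathcal M$ is an *$(\varepsilon,\eta)$-approximation* of $\mathcal C$ if
$$\overline P_{\mathcal C}(g)-\varepsilon\le \overline P_{\mathcal M}(g)\le \overline P_{\mathcal C}(g)+\eta,\qquad\forall g:X\to[0,1].\tag{1}$$
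Thus $\eta=0$ requires $\mathcal M\subseteq\mathcal C$, and $\varepsilon=0$ requires $\mathcal C\subseteq\mathcal M$. The least size of a pairwise refinement satisfying (1) is denoted by $N_{\varepsilon,\eta}(\mathcal C)$, and $N_\varepsilon=N_{\varepsilon,\varepsilon}$. Our lower bounds use (1) only for indicators of events.

The constructions are easier to describe with random labels. A *ratio system* consists of a finite set $Z$ of states, a probability $\kappa_z$ on $X$ for each state, and finitely many inequalities $q(z')\le c\,q(z)$ with $c>0$ and $z\neq z'$. The inequalities must have a strictly positive solution. The marginal of the system is the set of mixtures $\sum_zQ(z)\kappa_z$, where $Q$ is a probability satisfying the inequalities.

**Lemma 1.** *The marginal of a ratio system with $N$ states is the marginal of a pairwise refinement of size at most $nN$. The convex hull of the marginals of finitely many refinements is the marginal of a refinement whose size is the sum of their sizes.*

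**Proof.** Take the pairs $(z,x)$ with $\kappa_z(x)>0$, and let $\pi(z,x)=x$. Require that $q(z,x)/\kappa_z(x)$ does not depend on $x$, and that these common values satisfy the given inequalities. All these conditions are ratio inequalities, and they give the desired marginal. Express them by values of the form $a^-$. A strictly positive solution then gives positive expectation to every assessed gamble, so sure loss is avoided.

For the second statement, take the disjoint union of the refinements, with no comparisons between different parts. $\square$

In particular, the convex hull of $V$ probabilities is the marginal of a refinement of size at most $nV$.

Cones defined by ratio inequalities are closed under pointwise minimum and maximum [10]. We need the following form of this property.

**Lemma 2.** *Let $(q_\sigma)_{\sigma\in\Omega}$ be a finite family in $\mathcal K(t)$. If $F:\mathbb R_+^\Omega\to\mathbb R_+$ is non-decreasing and positively homogeneous, then $q(z)=F((q_\sigma(z))_{\sigma})$ defines an element of $\mathcal K(t)$.*

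**Proof.** If $q_\sigma(z)\ge c\,q_\sigma(z')$ for all $\sigma$, then $q(z)\ge F((c\,q_\sigma(z'))_\sigma)=c\,q(z')$. $\square$

## 3. Refinements of polynomial size

### 3.1. Probability intervals

A bound $P(x)\le u(x)$ compares one outcome with the whole space. To express it by pairwise comparisons, we take samples from $X$ as states and compare each sample with those having one observation fewer. Adding these comparisons recovers the bound.

**Proposition 1.** *If $\mathcal C=\{P:l\le P\le u\}$ is nonempty, where $l,u:X\to[0,1]$, then for every integer $d\ge1$,*
$$N_{1/(d+1),\,0}(\mathcal C)\le n\binom{n+d}{d}.$$

**Proof.** We first treat $\mathcal C=\{P:P\le u\}$ for any nonnegative $u$. Outcomes with $u(x)=0$ can be discarded. If $u(X)=1$, then $\mathcal C$ is a single probability. Otherwise, put $P_0=u/u(X)$ and $\theta=1-1/u(X)\in(0,1)$, so that $P_0+\theta u=u$.

The states are the vectors $a\in\mathbb Z_+^X$ with $|a|\le d$. Their labels are $\kappa_0=P_0$ and $\kappa_a=a/|a|$ for $a\ne0$. The inequalities are
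$$q(e_x)\le\theta u(x)q(0),\qquad \kappa_a(x)q(a)\le u(x)q(a-e_x)\quad(|a|\ge2,\ a_x\ge1).$$
Values that decrease fast enough with $|a|$ give a strictly positive solution. If a probability $Q$ is a solution, the mass of its marginal at $x$ is
$$P_0(x)Q(0)+\sum_{a\ne0}\kappa_a(x)Q(a)\le u(x)\sum_{|a|<d}Q(a)\le u(x).$$
So $\mathcal M\subseteq\mathcal C$.

Now take $P\in\mathcal C$. Put $q(0)=1/\theta$, and for $a\ne0$ let $q(a)$ be the multinomial probability of the counts $a$ in $|a|$ independent draws from $P$. Then $q(e_x)=P(x)$, and $\kappa_a(x)q(a)=P(x)q(a-e_x)$ when $|a|\ge2$ and $a_x\ge1$. Hence $q$ is a solution. After normalization, its marginal is
$$P'=\frac{P_0+\theta dP}{1+\theta d}.$$
As $P_0\ge(1-\theta)P$, every $g:X\to[0,1]$ satisfies $P(g)-P_0(g)\le\theta$. Therefore $P(g)-P'(g)\le\theta/(1+\theta d)\le1/(d+1)$.

For general $l$, the case $l(X)=1$ is again a single probability. Otherwise, apply the construction to the upper bounds $(u-l)/(1-l(X))$, and replace each label $\kappa$ by $l+(1-l(X))\kappa$. This does not increase the error. There are at most $\binom{n+d}{d}$ states, and Lemma 1 gives the result. $\square$

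**Example 1.** Let $n$ be even, $\mathcal C=\{P:P\le2/n\}$, and fix $0<\varepsilon<1/4$. Proposition 1 gives a refinement of polynomial size. However, any $(\varepsilon,\varepsilon)$-approximation has at least $\exp(n(1/2-2\varepsilon)^2)$ extreme points.

To see this, note that each set $S$ with $n/2$ elements needs an extreme point $P$ with $P(S)\ge1-\varepsilon$. Applying (1) to the event $\{P>2/n\}$ gives $\sum_x(P(x)-2/n)^+\le\varepsilon$. So $\sum_{x\in S}\min\{P(x),2/n\}\ge1-2\varepsilon$. For fixed $P$ and uniformly random $S$, this sum has mean at most $1/2$. By Hoeffding's inequality for sampling without replacement [15], it reaches $1-2\varepsilon$ with probability at most $\exp(-n(1/2-2\varepsilon)^2)$.

### 3.2. Mixtures of pari-mutuel models

Fix a strictly positive probability $P_0$. For $\alpha\in(0,1]$, the pari-mutuel model is $\mathcal U_\alpha=\{P:P\le P_0/\alpha\}$. Filling the outcomes in decreasing order of $g:X\to[0,1]$ shows that
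$$\overline P_{\mathcal U_\alpha}(g)=\int_0^1\min\{1,P_0(g>y)/\alpha\}\,dy.\tag{2}$$

We want to approximate an average of $K$ such models with error $O(1/K)$, keeping one sample for each of them. Treating the samples separately would require about $K$ observations in each, and $K^2$ in total. The next lemma couples their lengths so that a total of $O(K\log^2K)$ is enough. Here $m$ is the vector of lengths, $a(m)$ chooses a sample to shorten, and $a'(m)$ chooses one to lengthen.

**Lemma 3.** *Let $K=2^h$ with $h\ge1$. There are a function $w:\mathbb Z^K\to(0,\infty)$ and probabilities $a(m),a'(m)$ on $[K]$, for $m\in\mathbb Z^K$, such that:*

1. *$w(m)a_j(m)=w(m-e_j)a'_j(m-e_j)$ for all $m$ and $j$.*
2. *Under both $a(m)$ and $a'(m)$, the probability of each $[J]\subseteq[K]$ is within $1/(2K)$ of $J/K$.*
3. *For each integer $s$, $w$ is a probability on $\{m:|m|=s\}$. If $s\ge10Kh^2$, the probability that some $m_j\le0$ is at most $K^{-4}$.*

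**Proof.** Consider the binary tree obtained by repeatedly halving $[K]$. Its internal nodes are intervals $B$ with $|B|\ge2$. Let $\chi_{B,j}$ be $1$ if $j$ is in the left half of $B$, and $-1$ if it is in the right half. Put
$$d_B(m)=\sum_{j\in B}\chi_{B,j}m_j,\qquad \beta_B=\frac1{h|B|}.$$
For $y\in\mathbb Z+\frac12$ and $d\in\mathbb Z$, define
$$\gamma_B(y)=(1-e^{-\beta_B})e^{-\beta_B(|y|-1/2)},\qquad \omega_B(d)=\frac{\gamma_B(d-\frac12)+\gamma_B(d+\frac12)}2 .$$
Since $\sum_y\gamma_B(y)=2$, the function $\omega_B$ is a probability on the even integers and also on the odd integers. With products over internal nodes, set $w(m)=\prod_B\omega_B(d_B(m))$ and
$$a_j(m)=\prod_{B\ni j}\frac{\gamma_B(d_B(m)-\chi_{B,j}/2)}{2\omega_B(d_B(m))},\qquad a'_j(m)=\prod_{B\ni j}\frac{\gamma_B(d_B(m)+\chi_{B,j}/2)}{2\omega_B(d_B(m))}.$$
Property 1 follows because subtracting $e_j$ decreases $d_B$ by $\chi_{B,j}$ when $j\in B$, and leaves it unchanged otherwise.

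For property 2, each of $a(m)$ and $a'(m)$ is the law of the leaf reached by a random walk down from the root. At $B$, the ratio of the two branch probabilities lies in $[e^{-\beta_B},e^{\beta_B}]$. So the probability $p_B$ of going left satisfies $|p_B-1/2|\le\beta_B/4$. The values $\beta_B$ along a path add up to at most $1$, so $B$ is reached with probability at most $e^{1/2}|B|/K\le2|B|/K$.

Let $f(B)=|B\cap[J]|/|B|$. Adding the expected changes of $f$ along the walk gives
$$\Pr(\text{leaf}\in[J])-\frac JK=\sum_B\Pr(\text{reach }B)\,\bigl(p_B-\tfrac12\bigr)\bigl(f(B_{\rm left})-f(B_{\rm right})\bigr).$$
Only nodes containing both $J$ and $J+1$ contribute. There are at most $h$ of them, and each contributes at most $1/(2hK)$ in absolute value.

For property 3, generate $m$ from the root, starting with the sum $s$. Given the sum on $B$, choose $d_B$ of the same parity according to $\omega_B$. This fixes the sums on the two halves. The procedure produces each $m$ with $|m|=s$ with probability $w(m)$, and
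$$m_j=\frac sK+\sum_{B\ni j}\frac{\chi_{B,j}d_B}{|B|}\ \ge\ \frac sK-h\sum_{B\ni j}\beta_B|d_B|.$$
Write $\beta=\beta_B\le1/2$. For either parity, the conditional expectation of $e^{\beta|d_B|/2}$ is at most
$$(1-e^{-\beta})\sum_{i\ge0}e^{-\beta i}e^{\beta(i+1)/2}=1+e^{\beta/2}<e.$$
There are $h$ internal nodes containing $j$. Markov's inequality therefore gives $\Pr(m_j\le0)\le e^{h-s/(2Kh)}$, which is at most $e^{-4h}$ when $s\ge10Kh^2$. Finally, $Ke^{-4h}\le K^{-4}$. $\square$

**Proposition 2.** *Let $K=2^h$ with $h\ge1$, let $\alpha_1,\dots,\alpha_K\in(0,1]$, and put*
$$\mathcal C=\Big\{\frac1K\sum_{j=1}^KP_j:P_j\in\mathcal U_{\alpha_j}\Big\}.$$
*Then $N_{3/K}(\mathcal C)\le n^{50Kh^2}$.*

**Proof.** Assume that $\alpha_1\le\dots\le\alpha_K$, and put $\varphi(v)=\frac1K\sum_j\min\{1,v/\alpha_j\}$. By (2),
$$\overline P_{\mathcal C}(g)=\int_0^1\varphi(P_0(g>y))\,dy.\tag{3}$$

*The system.* Let $L=10Kh^2$ and $\rho=1+1/K$. We use the vectors $m\in\mathbb Z_+^K$ with $|m|<2L$. Call $m$ *interior* if all $m_j\ge1$, and *boundary* otherwise. Put $W(m)=\rho^{|m|}w(m)$ in the first case and $W(m)=K\rho^{|m|}w(m)$ in the second.

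The set of states is the disjoint union of the sets $Z_m=X^{m_1}\times\dots\times X^{m_K}$, so a state consists of $K$ lists. If its $j$-th list is nonempty, let $x_j(z)$ be the last element of that list, and let $z^{-j}$ be the state obtained by deleting it. Writing $q(z)=W(m)r(z)$ for $z\in Z_m$, impose
$$r(z)\le\frac{P_0(x_j(z))}{\alpha_j}\,r(z^{-j})\qquad(m_j\ge1).\tag{4}$$
The label of $z\in Z_m$ is $\sum_ja_j(m)I_{x_j(z)}$ if $m$ is interior, and $P_0$ if $m$ is boundary.

Given $P_j\in\mathcal U_{\alpha_j}$, a solution of (4) is
$$r(z)=\prod_{j=1}^K\ \prod_{x\text{ in the }j\text{-th list of }z}P_j(x),\tag{5}$$
where repeated elements are counted with multiplicity. It is strictly positive when every $P_j=P_0$. There are $\binom{2L-1+K}{K}\le2^{3L}$ vectors $m$, and $|Z_m|\le n^{2L-1}$. So Lemma 1 gives a refinement of size at most $n^{5L}$.

*The right inequality in (1).* Take a probability $q$ satisfying (4), with marginal $P$. Put $R(m)=r(Z_m)$, so that $\sum_mW(m)R(m)=1$. Fix $A\subseteq X$, let $v=P_0(A)$, and let $J$ be the number of indices with $\alpha_j\le v$.

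For interior $m$, consider the sum of $r(z)$ over the states $z\in Z_m$ with $x_j(z)\in A$. We bound it by $R(m)$ if $j\le J$, and by $(v/\alpha_j)R(m-e_j)$ if $j>J$, using (4). Property 1 of Lemma 3 moves the latter terms from $m$ to $m-e_j$. This gives
$$P(A)\le\sum_{m\text{ interior}}W(m)R(m)\Big[\sum_{j\le J}a_j(m)+\rho\sum_{j>J}\frac v{\alpha_j}a'_j(m)\Big]+\sum_{m\text{ boundary}}W(m)R(m)\Big[v+\frac\rho K\Big].$$

The second bracket is at most $\varphi(v)+3/K$, because $v\le\varphi(v)$. In the first bracket, replacing $\rho$ by $1$ costs at most $1/K$. Replacing $a(m)$ by the uniform probability costs at most $1/(2K)$, by property 2. The sequence $(v/\alpha_j)_{j>J}$ is non-increasing with values in $[0,1]$, so it is a nonnegative combination of indicators of intervals with total weight at most $1$. Replacing $a'(m)$ by the uniform probability therefore costs at most $1/K$. After these replacements the bracket equals $\varphi(v)$.

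Hence $P(A)\le\varphi(P_0(A))+3/K$ for all $A$. Integrating over the events $\{g>y\}$ and using (3) gives $P(g)\le\overline P_{\mathcal C}(g)+3/K$.

*The left inequality in (1).* Given $g:X\to[0,1]$, choose $P_j\in\mathcal U_{\alpha_j}$ maximizing $P_j(g)$, and take the solution (5). Then $R(m)=1$ for all $m$. The numbers $P_j(g)$ are non-increasing in $j$ and lie in $[0,1]$. By property 2, the expectation of $g$ given an interior $m$ is
$$\sum_ja_j(m)P_j(g)\ge\overline P_{\mathcal C}(g)-\frac1{2K}.$$

It remains to bound the weight of the boundary. Let $S=\sum_{L\le s<2L}\rho^s$. Since $\rho^K\ge2$, we have $\sum_{0\le s<L}\rho^s=\rho^{-L}S\le K^{-4}S$. By property 3, the boundary vectors have total weight at most $2K^{-3}S$, and the interior vectors have total weight at least $(1-K^{-4})S\ge S/2$. After normalization, the boundary has probability at most $4K^{-3}\le1/K$. So the expectation of $g$ is at least $\overline P_{\mathcal C}(g)-3/(2K)$. $\square$

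### 3.3. Distortions and divergence balls

For a strictly positive $P_0$, write $P'\preceq P$ if
$$\sum_x(P'(x)-cP_0(x))^+\le\sum_x(P(x)-cP_0(x))^+,\qquad\forall c\ge0.$$
This is majorization relative to $P_0$. It says that, under $P_0$, the ratio $P'/P_0$ is below $P/P_0$ in the convex order [16]. Note that $\sum_x(P(x)-cP_0(x))^+=\max_A(P(A)-cP_0(A))$.

We call a credal set $\mathcal C$ a *majorization neighbourhood* of $P_0$ if $P\in\mathcal C$ and $P'\preceq P$ imply $P'\in\mathcal C$. The following credal sets are of this type:

- The nonempty balls $\{P:\sum_xP_0(x)f(P(x)/P_0(x))\le r\}$, with $f$ convex and continuous on $[0,\infty)$. They include the total variation, Kullback–Leibler, Hellinger and $\chi^2$ balls.
- The distortions $\{P:P(A)\le\varphi(P_0(A)),\ \forall A\}$, with $\varphi$ concave and non-decreasing, $\varphi(0)=0$ and $\varphi(1)=1$. To check this for a nonempty $A$, take $c$ to be a nonnegative supergradient of $\varphi$ at $P_0(A)$.
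- All permutation invariant credal sets, with $P_0$ uniform. In this case $P'\preceq P$ means that $P'$ is a mixture of permutations of $P$ [16].

**Proposition 3.** *If $\mathcal C$ is a majorization neighbourhood of a strictly positive probability and $0<\varepsilon\le1/2$, then*
$$N_\varepsilon(\mathcal C)\le n^{(520/\varepsilon)\log_2^2(10/\varepsilon)}.$$

**Proof.** We begin with a finite version of Kusuoka's representation [11]. Given $P\in\mathcal C$, the nested upper level sets $A_i$ of $P/P_0$ give a convex combination $P=\sum_i\lambda_iP_0(\cdot\mid A_i)$. Put $v_i=P_0(A_i)$ and $\mathcal C_P=\sum_i\lambda_i\mathcal U_{v_i}$. Clearly $P\in\mathcal C_P$.

We claim that $\mathcal C_P\subseteq\mathcal C$. Every $P'\in\mathcal C_P$ satisfies $P'(A)\le\psi(P_0(A))$, where $\psi(v)=\sum_i\lambda_i\min\{1,v/v_i\}$. For $c\ge0$, the maximum of $\psi(v)-cv$ on $[0,1]$ is attained at $0$ or at some $v_i$, and $\psi(v_i)=P(A_i)$. Hence $P'\preceq P$, which proves the claim. So $\mathcal C=\bigcup_{P\in\mathcal C}\mathcal C_P$.

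Let $K=2^h$ be the least power of two with $K\ge5/\varepsilon$. Let $\alpha(y)$, for $y\in(0,1]$, be the non-decreasing step function taking the value $v_i$ on an interval of length $\lambda_i$. For $g:X\to[0,1]$,
$$\overline P_{\mathcal C_P}(g)=\int_0^1\overline P_{\mathcal U_{\alpha(y)}}(g)\,dy.$$
The integrand is monotone with values in $[0,1]$. So replacing $\mathcal C_P$ by $\frac1K\sum_j\mathcal U_{\alpha(j/K)}$ changes this upper prevision by at most $1/K$.

Next we round the parameters. Put $u_\alpha(x)=\min\{1,P_0(x)/\alpha\}$. The sum $u_\alpha(X)$ is continuous and monotone in $\alpha$, with range $[1,n]$. Choose a set $G$ of at most $nK$ parameters on which it takes every multiple of $1/K$ in that range. All coordinates of $u_\alpha$ move in the same direction, so each $\alpha$ has some $\alpha'\in G$ with $\sum_x|u_\alpha(x)-u_{\alpha'}(x)|\le1/K$. Since $\min\{1,P_0(A)/\alpha\}=\min\{1,u_\alpha(A)\}$, this rounding changes (2) by at most $1/K$.

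Thus every $\mathcal C_P$ is within $2/K$ of a model of Proposition 2 with parameters in $G$. At most $(nK)^K$ such models occur. Take the convex hull of their approximations, using Lemma 1. The error is at most $5/K\le\varepsilon$, and the size is at most $(nK)^Kn^{50Kh^2}\le n^{52Kh^2}$. The result follows from $K<10/\varepsilon$. $\square$

## 4. A lower bound on the exponent

We now show that an exponent of order $1/\varepsilon$ cannot be avoided, whatever refinement is used. Consider
$$\mathcal C_k=\{P:P(x)\le1/k,\ \forall x\in X\}.$$
It is given by probability intervals and is permutation invariant, so both Proposition 1 and Proposition 3 apply to it.

The proof regards a refined outcome as a message about a random extreme point of $\mathcal C_k$. We reveal part of that extreme point, and use Lemma 2 to favour the outcomes that say little about the remaining part. If the refinement is small, this moves too much mass to the revealed part. The standard properties of entropy that we use can be found in [17].

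**Proposition 4.** *If $k,b\ge2$ are integers, $n\ge kb$ and $0\le\varepsilon\le1$, then*
$$\ln N_\varepsilon(\mathcal C_k)\ge\frac{(1-\varepsilon)\ln b-3}{6\varepsilon+2/k}.$$

**Proof.** Take a refinement of size $N$ whose marginal is an $(\varepsilon,\varepsilon)$-approximation, and put $\Lambda=\ln N$. Identify a subset of $X$ with $[k]\times[b]$, and write $\pi(z)=(i_z,s_z)$. If $\pi(z)$ is outside this subset, put $i_z=1$ and $s_z=0$.

For each $\sigma\in[b]^k$, the event $\{(i,\sigma_i):i\in[k]\}$ has upper probability $1$ under $\mathcal C_k$. So there is a probability $Q_\sigma\in\mathcal K(t)$ with $Q_\sigma(\{z:\sigma_{i_z}=s_z\})\ge1-\varepsilon$. Draw $\sigma$ uniformly, then $z$ from $Q_\sigma$, and independently a uniform subset $I$ of $[k]$. Let $p(z)$ be the probability of $z$. Outcomes with $p(z)=0$ have zero mass in all the vectors below, and are omitted. Define
$$D_z(I)=|I|\ln b-H_z(\sigma_I),$$
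where $H_z$ is the entropy conditional on the value $z$. The set function $D_z$ is nonnegative and supermodular, and $D_z(\emptyset)=0$. The mutual information of $\sigma$ and $z$ is at most $\ln N$, and $\Pr(\sigma_{i_z}\ne s_z)\le\varepsilon$. With Fano's inequality, these facts give
$$\sum_zp(z)D_z([k])\le\Lambda,\qquad \sum_zp(z)D_z(\{i_z\})\ge(1-\varepsilon)\ln b-\ln2.\tag{6}$$

*A monotone functional.* For a function $f\ge0$ on a finite set with the uniform probability, let $\operatorname{Ent}f=\mathbb E[f\ln(f/\mathbb Ef)]$, where terms with $f=0$ count as zero. Put
$$F(f)=\sup_{0\le f'\le f}\bigl(\Lambda\,\mathbb Ef'-\operatorname{Ent}f'\bigr).$$
This functional is non-decreasing and positively homogeneous, and $0\le F(f)\le\Lambda\mathbb Ef$. We claim that if $f\le1$, then
$$0\le F(f)-(\Lambda\mathbb Ef-\operatorname{Ent}f)\le\frac1{eN}.\tag{7}$$
The left inequality follows by taking $f'=f$. For the right one, assume that $\mathbb Ef>0$. Gibbs' inequality gives $\operatorname{Ent}f'\ge\mathbb E[f'\ln(f/\mathbb Ef)]$ whenever $0\le f'\le f$. So
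$$F(f)\le\mathbb E\Big[f\Big(\Lambda-\ln\frac f{\mathbb Ef}\Big)^+\Big]=\Lambda\mathbb Ef-\operatorname{Ent}f+\mathbb E\Big[f\Big(\ln\frac f{N\mathbb Ef}\Big)^+\Big].$$
As $(\ln y)^+\le y/e$, the last term is at most $\mathbb E[f^2]/(eN\mathbb Ef)\le1/(eN)$.

*New elements of the cone.* For $I\subseteq[k]$ and $\xi\in[b]^I$, let $q_{I,\xi}(z)$ be the value of $F$ on the function $\sigma\mapsto Q_\sigma(z)$, restricted to $\{\sigma:\sigma_I=\xi\}$. By Lemma 2, $q_{I,\xi}\in\mathcal K(t)$. The event $\{(i,\xi_i):i\in I\}$ has upper probability at most $|I|/k$ under $\mathcal C_k$. Its preimage therefore has $q_{I,\xi}$-mass at most $(|I|/k+\varepsilon)q_{I,\xi}(Z)$. Writing $v_z(I)=\mathbf 1[i_z\in I]-|I|/k$, we obtain
$$\sum_zv_z(I)q_{I,\xi}(z)\le\varepsilon\,q_{I,\xi}(Z)+q_{I,\xi}(\{z:i_z\in I,\ \xi_{i_z}\ne s_z\}).$$

Average this over $I$ and uniform $\xi$. Since $q_{I,\xi}(z)\le\Lambda\Pr(z\mid\sigma_I=\xi)$, the right side has mean at most $\varepsilon\Lambda+\varepsilon\Lambda/2$. By (7) and the chain rule for entropy, the mean of $q_{I,\xi}(z)$ over $\xi$ is within $1/(eN)$ of
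$$p(z)\bigl(\Lambda-D_z([k])+D_z(I)\bigr).$$
Also $|v_z(I)|\le1$ and $\mathbb E_Iv_z(I)=0$. Hence
$$\sum_zp(z)\,\mathbb E_I[v_z(I)D_z(I)]\le\frac32\varepsilon\Lambda+\frac1e.\tag{8}$$

*The bias towards $I$.* Fix $z$, and put $\Delta_j=\mathbb E_I[D_z(I\cup\{j\})-D_z(I\setminus\{j\})]$. Then
$$4\,\mathbb E_I[v_z(I)D_z(I)]=\Delta_{i_z}-\frac1k\sum_j\Delta_j.$$
Supermodularity gives $\Delta_{i_z}\ge D_z(\{i_z\})$.

Let $G(y)$ be the mean of $D_z$ on a random set containing each index independently with probability $y$. Its derivative is the sum over $j$ of the expected increment produced by $j$. This is non-decreasing in $y$, again by supermodularity. So $G$ is convex and nonnegative, and
$$\sum_j\Delta_j=G'(1/2)\le2G(1)=2D_z([k]).$$
Inserting these bounds in (8) and using (6),
$$(1-\varepsilon)\ln b-\ln2-\frac{2\Lambda}k\le6\varepsilon\Lambda+\frac4e.$$
The result follows because $\ln2+4/e<3$. $\square$

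**Proposition 5.** *If $0<\varepsilon\le1/2$ and $\varepsilon n\ge3000$, then*
$$(\varepsilon n)^{1/(128\varepsilon)}\le\max_{\mathcal C}N_\varepsilon(\mathcal C)\le(\varepsilon n)^{3/\varepsilon},$$
*where $\mathcal C$ ranges over the credal sets on $X$ defined by probability intervals.*

**Proof.** For the lower bound, take $k=\lceil1/\varepsilon\rceil$ and $b=\lfloor n/k\rfloor\ge\varepsilon n/2$. Proposition 4 gives $\ln N_\varepsilon(\mathcal C_k)\ge(\ln(\varepsilon n)-7)/(16\varepsilon)$, and $\ln(\varepsilon n)\ge8$.

For the upper bound, take $d=\lceil1/\varepsilon\rceil-1$ in Proposition 1. The logarithm of the size is at most $\ln n+\varepsilon^{-1}\ln(e(\varepsilon n+1))\le3\varepsilon^{-1}\ln(\varepsilon n)$. $\square$

If also $n\ge\varepsilon^{-2}$, the same set $\mathcal C_k$ needs size at least $n^{1/(256\varepsilon)}$. So the exponent in Proposition 3 is optimal up to a factor $O(\log^2(1/\varepsilon))$.

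## 5. Belief functions and conditional information

Let $X=[k]\times Y$, and let $\mathcal C_0$ be a credal set on $Y$. Suppose that the $k$ blocks $\{i\}\times Y$ are equiprobable, and that $\mathcal C_0$ describes the information conditional on each block. The combination is
$$\mathcal C_0^{(k)}=\{P:P(i,y)=P_i(y)/k,\ \ P_1,\dots,P_k\in\mathcal C_0\}.$$
We write $\operatorname{kl}(\tau,\tau')=\tau\ln\frac\tau{\tau'}+(1-\tau)\ln\frac{1-\tau}{1-\tau'}$.

**Proposition 6.** *Let $B_1,\dots,B_b$ be a partition of $Y$ with $b\ge2$, and put $p=\frac1b\sum_s\overline P_{\mathcal C_0}(B_s)$. If $\varepsilon,\eta\ge0$ and $\tau=p-\varepsilon-\eta\ge1/b$, then*
$$\ln N_{\varepsilon,\eta}(\mathcal C_0^{(k)})\ge k\operatorname{kl}(\tau,1/b).$$

**Proof.** Take a refinement of size $N$ satisfying (1), and define $i_z,s_z$ by $\pi(z)\in\{i_z\}\times B_{s_z}$. For $\sigma\in[b]^k$, the event $\bigcup_i\{i\}\times B_{\sigma_i}$ has upper probability $\frac1k\sum_i\overline P_{\mathcal C_0}(B_{\sigma_i})$. The mean of this value over $\sigma$ is $p$. So there are probabilities $Q_\sigma\in\mathcal K(t)$ with
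$$b^{-k}\sum_z\ \sum_{\sigma:\,\sigma_{i_z}=s_z}Q_\sigma(z)\ge p-\varepsilon.\tag{9}$$

We shift this family in $k$ steps. At step $i$, for each $z$ and each value of the coordinates of $\sigma$ other than $i$, sort the $b$ numbers indexed by $\sigma_i$ in non-increasing order. Order statistics are non-decreasing and positively homogeneous, so all the vectors stay in $\mathcal K(t)$ by Lemma 2. Call the final family $(q_\sigma)$.

For each $z$, the steps only permute the numbers $Q_\sigma(z)\le1$. So $\mu(\sigma)=b^{-k}q_\sigma(Z)$ is a probability on $[b]^k$, and
$$\mu(\sigma)\le Nb^{-k}.\tag{10}$$

Fix $z$ and, for each $s\in[b]$, consider the sum of its numbers over $\{\sigma:\sigma_{i_z}=s\}$. A step $i\ne i_z$ does not change these $b$ sums. After step $i_z$, the sum for $s=1$ is at least the previous sum for $s=s_z$. Therefore (9) gives
$$b^{-k}\sum_\sigma q_\sigma(\{z:\sigma_{i_z}=1\})\ge p-\varepsilon.$$

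Let $f(\sigma)$ be the fraction of coordinates of $\sigma$ equal to $1$. The event $\{i:\sigma_i=1\}\times Y$ has the precise probability $f(\sigma)$ under $\mathcal C_0^{(k)}$. By (1), its preimage has $q_\sigma$-mass at most $(f(\sigma)+\eta)q_\sigma(Z)$. It follows that $\mathbb E_\mu f\ge\tau$.

By (10), the Kullback–Leibler divergence of $\mu$ from the uniform probability is at most $\ln N$. This divergence is at least the sum of the divergences of the $k$ marginals. Data processing and convexity now give
$$\ln N\ge\sum_i\operatorname{kl}(\mu(\sigma_i=1),1/b)\ge k\operatorname{kl}(\mathbb E_\mu f,1/b)\ge k\operatorname{kl}(\tau,1/b).\qquad\square$$

**Example 2.** Let $Y$ have two elements, and let $\mathcal C_0$ be equiprobability discounted by $\delta\in(0,1)$, as in [5, Section 5]. The information on the blocks and the information inside each block are both pairwise, and every compatible probability is strictly positive. For the partition into singletons, $p=1/(2-\delta)\ge1/2+\delta/4$. Since $\operatorname{kl}(\tau,1/2)\ge2(\tau-1/2)^2$, we obtain
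$$N_{\delta/16}(\mathcal C_0^{(k)})\ge e^{k\delta^2/32}.$$
So, for fixed $\delta$, this combination has no pairwise refinement of polynomial size, even with the constant error $\delta/16$.

Now let $\mathcal C_0$ be vacuous on $Y=[b]$. Then $\mathcal C_0^{(k)}$ is the credal set $\mathcal B_{k,b}$ of the belief function giving mass $1/k$ to each block. It has $b^k$ extreme points, one for each choice of an outcome in every block. In this case the lower bound is nearly attained.

**Proposition 7.** *If $k,b\ge2$, $\varepsilon,\eta\ge0$ and $\tau=1-\varepsilon-\eta\ge1/b$, then*
$$2^{-k}b^{\tau k}\le N_{\varepsilon,\eta}(\mathcal B_{k,b})\le k^2b^{\tau k+2}.$$

**Proof.** The lower bound follows from Proposition 6 with $p=1$, since $\operatorname{kl}(\tau,1/b)\ge\tau\ln b-\ln2$.

For the upper bound, put $j=\lceil\tau k\rceil$. If $j=k$, list all the extreme points. Otherwise, put $\lambda=\max\{1-\varepsilon,j/k\}$. Take any of the $k$ cyclic intervals of $j$ blocks, and choose one outcome in each of its blocks. Give mass $\lambda/j$ to every chosen outcome, and spread $1-\lambda$ uniformly over the other blocks. This probability is within total variation distance $\lambda-j/k\le\eta$ of $\mathcal B_{k,b}$. Let $\mathcal M$ be the convex hull of these $kb^j$ probabilities.

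Given an extreme point $P$ of $\mathcal B_{k,b}$, average over the $k$ intervals the probabilities whose chosen outcomes are those of $P$. The average dominates $\lambda P\ge(1-\varepsilon)P$. So $\mathcal M$ satisfies (1). By Lemma 1, it is the marginal of a refinement of size at most $(kb)\,kb^j\le k^2b^{\tau k+2}$. $\square$

The upper bound uses only a list of probabilities. So, for $k,b\to\infty$ and fixed errors with $\varepsilon+\eta<1$, arbitrary pairwise comparisons do not improve on the exponent achieved by a list. This is the opposite of the situation in Example 1.

**Proposition 8.** *Every credal set on $n$ outcomes satisfies $N_{1/2}(\mathcal C)\le n^2$. For each $0\le\varepsilon<1/2$, there are $c_\varepsilon>0$ and belief functions on arbitrarily large spaces whose credal sets satisfy $N_\varepsilon(\mathcal C)\ge e^{c_\varepsilon n}$.*

**Proof.** For the first statement, fix $P\in\mathcal C$ and take the convex hull of the $n$ probabilities $(P+I_x)/2$. Its upper prevision is $(P(g)+\max g)/2$, which is within $1/2$ of $\overline P_{\mathcal C}(g)$ for every $g:X\to[0,1]$.

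For the second, fix an integer $b>1/(1-2\varepsilon)$ and apply Proposition 6 to $\mathcal B_{k,b}$, where $n=kb$. This gives $c_\varepsilon=\operatorname{kl}(1-2\varepsilon,1/b)/b>0$. $\square$

## 6. Conclusions and future work

We have measured the expressive power of pairwise desirability by the size of the refinement needed to approximate other models. For a fixed error, polynomial size is enough for probability intervals and for majorization neighbourhoods of a positive probability. In the worst case, the exponent must grow at least in proportion to $1/\varepsilon$. Belief functions can need exponential size at every fixed error below $1/2$. Intervals, concave distortions and belief functions all give order-2 capacities, so that property alone does not decide between the two behaviours.

Several questions remain open. We have not determined whether the factor $\log^2(1/\varepsilon)$ in Proposition 3 can be removed. The constants in that proposition are too large for practical use, and smaller constructions for particular divergences would be useful. It would also be interesting to characterize, in terms of their focal sets, the belief functions that have approximations of polynomial size.
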